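# Sums of Kronecker Products as Sketches: Lower Bounds and the Optimal Memory Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

The **QK** gradient sketch is a Kronecker product of small random $D_i\times B_i$ matrices, and its guarantee weakens as factors are added. We ask whether a better distribution, a sum of several products, or linear post-processing can remove this loss. At fixed accuracy (distortion at most $1/2$, failure probability at most $1/4$), we prove that any such sketch needs $\exp(\Omega(\Lambda)-O(1))$ products of that shape, where $\Lambda=\sum_i(1/D_i-1/B_i)$. No independence or conditioning assumption is made. A signed sum of independent **QK** sketches matches the bound up to the constant in the exponent, once the target dimension exceeds a constant. As a consequence, sketching from dimension $N=2^n$ to dimension about $N^\alpha$, for fixed $0<\alpha<1$, with sums of Kronecker products over a common input factorization takes $(\log N)^{2+1/\alpha+o(1)}$ stored factor entries. The lower bounds follow from a new trace inequality that compares random product vectors with random partial traces.

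## 1 Introduction

**Overview** We study how much memory Kronecker structure can save in a gradient sketch. We identify one parameter of the factor shapes that governs how many Kronecker products are needed, and we use it to compute the optimal memory exponent.

**Motivation** Schioppa [1] proposed **QK** for sketching gradients and Hessian vector products on accelerators:
$$\Phi=\sqrt{N/D}\;Q_1\otimes\cdots\otimes Q_K .$$
Here $Q_i$ is a random $D_i\times B_i$ matrix with orthonormal rows, $N=\prod_iB_i$ and $D=\prod_iD_i$. The map stores $\sum_iD_iB_i$ numbers, which is $O(\log N)$ for factors of bounded size. However, its guarantee [1, Thm. 3.3] asks for $D_i\gtrsim K^2\log K$ when the factors are equal.

That guarantee leaves several possible improvements open. One could correlate the factors, add several products as in [2], or stack them and whiten the result. Such maps are hard to analyze because their terms can cancel. For example, $((a+tb)^{\otimes K}-a^{\otimes K})/t$ has two terms, but as $t\to0$ it tends to a sum of $K$ terms. We prove bounds that allow arbitrary cancellation. All of them concern linear sketches at fixed accuracy.

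1. *The Number of Products*: For a common shape, the necessary number of products is exponential in $\Lambda=\sum_i(1/D_i-1/B_i)$. Signed sums of **QK** sketches attain this up to the constant in the exponent, if $D$ exceeds a constant (Thms. 3.1, 3.2).

2. *The Optimal Memory Exponent*: For sums over a common input factorization, with $N$ and $D$ powers of two, we obtain the following counts of stored factor entries (Thm. 4.1).

   | Target dimension | From [1, Thm. 3.3], equal factors | Optimum |
   |---|---|---|
   | $D\approx N^\alpha$, fixed $0<\alpha<1$ | $(\log N)^{3+2/\alpha+o(1)}$ | $(\log N)^{2+1/\alpha+o(1)}$ |
   | $D$ a large constant | $N^{\Omega(1)}$ | $2^{\Theta(\sqrt{\log N})}$ |

3. *Several Passes*: Suppose each term is a composition of boundedly many Kronecker products with bounded, non-expanding factors on binary modes. Then $\Omega((N/D)^c)$ terms are needed for some $c>0$, however the modes are permuted between passes (Thm. 4.2).

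4. *A Trace Inequality*: We bound the action of any matrix on a random complex product vector by the ranks of its partial traces (Thm. 3.3).

**Paper organization** Sec. 2 discusses earlier work. Sec. 3 defines the class of sketches and states the main bounds. Sec. 4 treats memory, several passes and Hessian spectra. Appendix A contains the proofs.

## 2 Related Work

**Kronecker sketches** Single Kronecker products are analyzed in [1, 3]. A recent bound for Gaussian and Rademacher factors [4] also asks for order $K^2\log K$ rows per factor. Sums of two products appear in [2], and sketches with random low-rank rows in [5]. These works study specific distributions. Our upper bound is a routine moment computation of the kind used in [5, 7]. The new part is the lower bound for all distributions.

**Rank-one measurements** Khatri–Rao sketches, whose rows are independent product vectors, have an exponential dependence on $K$ [6, 7]. See [8] for recent subspace embedding bounds. The closest work to ours is by Meyer, Swartworth and Woodruff [9]. They prove an exponential lower bound on the number of rank-one measurements needed to estimate a norm, assuming that the measurements are well conditioned. We take from them the use of a random product vector as the hard input. Their model allows adaptive queries and nonlinear estimators, which ours does not.

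Counting rank-one measurements cannot answer our question. Already $O(3^K)$ of them suffice to estimate a norm [7], while a single product with all $D_i\ge4$ contains at least $4^K$.

**Tensor networks** Tree and tensor-train sketches [5, 6, 10] achieve polylogarithmic memory by applying a growing number of contractions in sequence. They lie outside the classes covered by our lower bounds.

**Noise and erasure** Thm. 3.3 has the form of Samorodnitsky's comparison between noise and a random subset of coordinates [11]. We use the coordinate-by-coordinate induction familiar from such comparisons [12]. For qubits, the fourth moment of the overlap with a random product state is determined exactly by partial traces [13]. We need an upper bound on the first moment, which that identity does not give. The sphere average in Lemma A.1 is a standard tool in the study of quantum measurements [14].

## 3 The Limits of Kronecker Structure

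We first describe the design space and then state the results. Throughout, $\log$ has base 2.

**Sketches.** As in [1], a random real matrix $\Phi$ with $N$ columns is an $(\varepsilon,\delta)$-sketch if every nonzero $x\in\mathbb R^N$ satisfies
$$\operatorname{Prob}\big(\,|\|\Phi x\|-\|x\||\ge\varepsilon\|x\|\,\big)\le\delta. \tag{1}$$
We always assume $0<\varepsilon\le1/2$ and $0<\delta\le1/4$.

**Kronecker maps.** Fix a factorization $N=B_1\cdots B_K$ with $B_i\ge2$, and integers $1\le D_{ij}\le B_i$. An *$r$-term Kronecker map* is a real matrix
$$\Phi=\sum_{j=1}^rP_j\,(A_{1j}\otimes\cdots\otimes A_{Kj}),\qquad A_{ij}\in\mathbb R^{D_{ij}\times B_i}. \tag{2}$$
The $P_j$ are arbitrary matrices with a common number of rows. The $A_{ij}$ and $P_j$ may have any joint distribution. Thus (2) covers plain sums, stacked products, and any linear post-processing of a stack.

**The shape parameter.** The map has a *common shape* if $D_{ij}=D_i$ for all $j$. In that case put $D=\prod_iD_i$ and
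$$\Lambda=\sum_{i=1}^K\Big(\frac1{D_i}-\frac1{B_i}\Big).$$
For terms of different shapes we use
$$\widetilde\Lambda_j=\sum_{i=1}^K\frac{1/D_{ij}-1/B_i}{(3+\log D_{ij})^2}.$$

**Theoretical results** The lower bound compares the sketched lengths of two unit vectors, so rescaling $\Phi$ cannot evade it.

**Theorem 3.1.** *Let $\Phi$ be a random $r$-term Kronecker map. Set $\rho=\sum_je^{-\widetilde\Lambda_j/350}$. For a common shape, one may instead set $\rho=\sqrt r\,e^{-\Lambda/350}$. There are fixed unit vectors $x\ne\pm y$ in $\mathbb R^N$ with*
$$\mathbb E\left[\Big(\frac{\|\Phi x\|}{\|\Phi y\|}\Big)^{1/2};\ \Phi\ne0\right]\le2.4\sqrt\rho. \tag{3}$$
*If $\Phi$ is an $(\varepsilon,\delta)$-sketch, then $\rho\ge1/70$. In particular, a sketch with a common shape has*
$$r\ge e^{\Lambda/175}/4900 .$$

If all $B_i\le B$, then $\Lambda\ge\ln(N/D)/B$. With bounded factors, the number of terms must therefore grow like a power of the compression ratio.

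Next we show that the order of the exponent is correct.

**Theorem 3.2.** *Let $\Phi_1,\dots,\Phi_r$ be independent **QK** sketches of a common shape, with $Q_i$ the first $D_i$ rows of a Haar matrix in $O(B_i)$. Let $s_1,\dots,s_r$ be independent random signs, and put $\Phi=r^{-1/2}\sum_js_j\Phi_j$. Every unit vector $x$ satisfies*
$$\mathbb E\big(\|\Phi x\|^2-1\big)^2\le\frac{e^{2\Lambda}-1}{r}+\frac2D .$$
*Hence $\Phi$ is an $(\varepsilon,\delta)$-sketch if $r\ge2(e^{2\Lambda}-1)/(\varepsilon^2\delta)$ and $D\ge4/(\varepsilon^2\delta)$.*

For example, take equal factors with $D_i=d\le B_i/2$, at fixed accuracy. The two theorems then give the trade-off $d\,(1+\log r)\asymp K$. Each halving of the factor height raises the number of products to a constant power.

Finally, we state the inequality behind the lower bound. Write $\tau$ for the trace divided by the dimension. For an operator $M$ on $\bigotimes_i\mathbb C^{B_i}$ and $S\subseteq\{1,\dots,K\}$, let $M_S$ be the partial trace over the modes outside $S$, divided by $\prod_{i\notin S}B_i$. Then $\tau(M_S)=\tau(M)$.

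**Theorem 3.3.** *Let $\Phi$ be any complex matrix acting on $\bigotimes_i\mathbb C^{B_i}$, and let $M=\Phi^*\Phi$. Let $u=u_1\otimes\cdots\otimes u_K$, where the $u_i$ are independent and uniform on the complex unit spheres. Let $S$ contain each $i$ independently with probability $1/(32B_i)$. Then*
$$\mathbb E_u\|\Phi u\|\ \le\ \mathbb E_S\,\tau\big(M_S^{1/2}\big)\ \le\ \frac{\|\Phi\|_F}{\sqrt N}\;\mathbb E_S\left(\frac{\operatorname{rank}M_S}{\prod_{i\in S}B_i}\right)^{1/2}. \tag{4}$$

The right side involves only ranks and the norm of $\Phi$ itself. The sizes of the individual terms in (2) never appear, which is why cancellation causes no difficulty.

## 4 Consequences for Sketch Design

**The optimal memory.** Following [1], we count the entries of the factors, so the memory of (2) is $\sum_{i,j}D_{ij}B_i$. We do not charge for the $P_j$.

Let $N=2^n$ and $D=2^\ell$. Define $m(N,D)$ as the least memory of an $(\varepsilon,\delta)$-sketch of the form (2) with $\prod_iD_{ij}\le D$ for all $j$. The minimum is over $r$, the factorization of $N$, the shapes and the distribution.

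**Theorem 4.1.** *Fix $\varepsilon,\delta$ and let $n\to\infty$.*

*(a) If $\ell^2/n\to\infty$ and $n/\ell\ge1+\eta$ for a fixed $\eta>0$, then*
$$\log m(N,D)=(1+o(1))\Big(2+\frac n\ell\Big)\log\frac{\ell^2}{n}.$$

*(b) If $\ell=O(\sqrt n)$ and $D\ge4/(\varepsilon^2\delta)$, then $\log m(N,D)=\Theta(\sqrt n)$.*

*Both upper bounds are attained by the sums of Thm. 3.2, which have $D$ rows and need no post-processing.*

Taking $\ell=\lfloor\alpha n\rfloor$ gives $m=(\log N)^{2+1/\alpha+o(1)}$. This exponent is exact even though the constants in Thms. 3.1 and 3.2 differ.

**Transposing between passes.** A natural way to leave the class (2) is to regroup the modes and apply another Kronecker product. View $\mathbb R^N$ as $(\mathbb R^2)^{\otimes n}$. A *pass of width $b$* permutes the current binary modes and splits them into groups of at most $b$ modes. To a group of $k$ modes it applies a real $2^{k'}\times2^k$ matrix, where $0\le k'\le k$.

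**Theorem 4.2.** *Let $\Phi=\sum_{j=1}^rP_jT_j$, where each $T_j$ is a composition of $L$ passes of width $b$ that ends with at most $\ell$ modes. The matrices, permutations and groupings may differ between terms and have any joint distribution. If $\Phi$ is an $(\varepsilon,\delta)$-sketch, then*
$$r\ge\tfrac1{70}\exp\big(256^{-b^L}(n-\ell)\big).$$

For fixed $b$ and $L$, the number of terms again grows like a power of $N/D$.

**Hessian spectra.** One statistic measured in [1] is the ratio of the largest negative eigenvalue, in absolute value, to the largest positive one. Take $x,y$ from Thm. 3.1 and let $H=xx^T-yy^T$. This matrix has rank two and trace zero, so its ratio is 1.

The sketched Hessian $\Phi H\Phi^T$ has rank at most two, trace $\|\Phi x\|^2-\|\Phi y\|^2$, and top eigenvalue at most $\|\Phi x\|^2$. When $\|\Phi y\|>\|\Phi x\|$, its ratio is therefore at least $\|\Phi y\|^2/\|\Phi x\|^2$. Suppose $\rho<1$ and $\Phi\neq0$ almost surely. By (3) and Markov's inequality, the sketched ratio is at least $1/\rho$ (possibly infinite) with probability at least $1-2.4\rho^{1/4}$.

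## 5 Conclusions and Limitations

The dependence of **QK** on the heights of its individual factors comes from the Kronecker structure. For a given shape, changing the distribution or adding linear post-processing can improve on independent averaging only in the constant of the exponent.

Our results are worst-case and asymptotic, and the constants are not optimized. They do not conflict with the experiments in [1], which use few factors and actual gradients. We do not determine the best constant in front of $\Lambda$ or the optimal dependence on $\varepsilon$ and $\delta$. Nonlinear estimators are not covered. Thm. 4.1 charges every factor separately, so it does not bound the storage of implementations that share factors or regenerate them from a seed. The bounds on $r$ apply to those implementations as well.

## A Appendix: Theory

### A.1 An inequality for one mode

Let $\mathcal H$ be a finite-dimensional complex Hilbert space, and let $u$ be uniform on the unit sphere of $\mathbb C^B$, with $B\ge2$. For an operator $X$ on $\mathbb C^B\otimes\mathcal H$, define two operators on $\mathcal H$:
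$$X_u=(u^*\otimes I)X(u\otimes I),\qquad \bar X=\mathbb E X_u=\tfrac1B\operatorname{Tr}_{\mathbb C^B}X .$$
For $X\succeq0$ write $h(X)=\tau(X^{1/2})$.

We have $\mathbb E(uu^*)^{\otimes2}=(I+\mathrm{swap})/(B(B+1))$. It follows that
$$\mathbb E\,\tau(X_uX'_u)=\frac{\tau(XX')}{B+1}\qquad\text{whenever }\bar X=\bar X'=0. \tag{5}$$
We also use the following identities, valid for $t\ge0$:
$$\sqrt t=\frac1{2\pi}\int_0^\infty\ln\Big(1+\frac ts\Big)\frac{ds}{\sqrt s}=\frac1\pi\int_0^\infty\frac t{s+t}\,\frac{ds}{\sqrt s}. \tag{6}$$

**Lemma A.1.** *Let $\Omega\succeq0$ act on $\mathbb C^B\otimes\mathcal H$, and let $\theta=1/(32B)$. Then*
$$\mathbb E\,h(\Omega_u)\le(1-\theta)\,h(\bar\Omega)+\theta\,h(\Omega).$$

*Proof.* We compare both $h(\bar\Omega)-\mathbb Eh(\Omega_u)$ and $h(\bar\Omega)-h(\Omega)$ with the same integral.

**Step 1: Normalizing at each scale.** For $s>0$ put
$$G=I\otimes(s+\bar\Omega)^{-1},\qquad Y=G^{1/2}(s+\Omega)G^{1/2},\qquad J_s=\tau\big((Y-I)^2(Y+I)^{-1}\big).$$
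Then $Y\succ0$ and $\bar Y=I$. Taking determinants gives
$$\tau(\ln Y_u)=\tau\ln(I+\Omega_u/s)-\tau\ln(I+\bar\Omega/s). \tag{7}$$
Let $\mathcal J=\int_0^\infty J_s\,s^{-1/2}\,ds$.

**Step 2: Choosing a bounded test matrix.** Let $W=(Y-I)(Y+I)^{-1}$ and $X=W-I\otimes\bar W$. Since $\|W\|\le1$, we have $\|X\|\le2$. Also $\bar X=0$, and
$$\tau(X^2)=\tau(W^2)-\tau(\bar W^2)\le\tau(W^2)\le J_s .$$
Because $\bar Y=I$, the matrix $Y-I$ is orthogonal to every matrix of the form $I\otimes A$. Hence
$$\tau\big(X(Y-I)\big)=\tau\big(W(Y-I)\big)=J_s .$$
Set $C_u=I-X_u/4$, so that $C_u\succeq I/2$.

**Step 3: The loss from a random vector.** Applying $\ln t\le t-1$ to the eigenvalues of $C_u^{1/2}Y_uC_u^{1/2}$ gives
$$\tau(\ln Y_u)\le\tau(C_uY_u)-1-\tau(\ln C_u).$$
By (5) and Step 2,
$$\mathbb E\,\tau(C_uY_u)=1-\frac{J_s}{4(B+1)}.$$
For $|t|\le1/2$ we have $-\ln(1-t)\le t+t^2$. Using $\mathbb EX_u=0$ and (5) again,
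$$-\mathbb E\,\tau(\ln C_u)\le\frac{\tau(X^2)}{16(B+1)}\le\frac{J_s}{16(B+1)}.$$
Thus $\mathbb E\,\tau(\ln Y_u)\le-3J_s/(16(B+1))\le-J_s/(8B)$. Integrating with (7) and the first identity in (6), we obtain
$$h(\bar\Omega)-\mathbb E\,h(\Omega_u)\ge\frac{\mathcal J}{16\pi B}. \tag{8}$$

**Step 4: The loss from keeping the mode.** Let $Z=sG$. Then $0\preceq Z\preceq I$. Moreover $Z\preceq Y$, because $Y=Z+G^{1/2}\Omega G^{1/2}$. Since $Z$ has the form $I\otimes A$, we have $\tau(Z(Y-I))=0$. Therefore
$$\tau\Big(\frac{\bar\Omega}{s+\bar\Omega}\Big)-\tau\Big(\frac{\Omega}{s+\Omega}\Big)=s\,\tau\big((s+\Omega)^{-1}-G\big)=\tau\big(Z(Y^{-1}-I)\big)=\tau\big(Z(Y-I)^2Y^{-1}\big).$$
Compute the last trace in an orthonormal eigenbasis of $Y$. At an eigenvalue $t$, the diagonal entry of $Z$ is at most $\min(1,t)$, and
$$\min(1,t)\,\frac{(t-1)^2}{t}=\frac{(t-1)^2}{\max(1,t)}\le\frac{2(t-1)^2}{t+1}.$$
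So this trace is at most $2J_s$. The second identity in (6) now gives
$$h(\bar\Omega)-h(\Omega)\le\frac{2\mathcal J}{\pi}. \tag{9}$$
Together, (8) and (9) yield $h(\bar\Omega)-\mathbb Eh(\Omega_u)\ge\theta\,(h(\bar\Omega)-h(\Omega))$. ∎

The lemma requires complex $u$. If $R$ is the planar rotation by $\pi/2$ and $\Omega=I+R\otimes R$, then $\Omega_u=I$ for every real unit vector $u$, while $h(\Omega)=1/\sqrt2$.

### A.2 Tensorization: Theorem 3.3

We prove a more general statement by induction on $K$. Let $M\succeq0$ act on $(\bigotimes_i\mathbb C^{B_i})\otimes\mathcal H$, and let both $M_u$ and $M_S$ retain the factor $\mathcal H$. We claim that
$$\mathbb E_u\,h(M_u)\le\mathbb E_S\,h(M_S).$$

For $K=0$ the two sides coincide. For $K\ge1$, condition on $v=u_1\otimes\cdots\otimes u_{K-1}$ and apply Lemma A.1 to mode $K$ of $M_v$. Let $\theta=1/(32B_K)$, and let $M'$ be the normalized partial trace of $M$ over mode $K$. We get
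$$\mathbb E_u\,h(M_u)\le(1-\theta)\,\mathbb E_v\,h(M'_v)+\theta\,\mathbb E_v\,h(M_v).$$
Apply the induction hypothesis to the first term with auxiliary space $\mathcal H$, and to the second with auxiliary space $\mathbb C^{B_K}\otimes\mathcal H$. The two terms account for $K\notin S$ and $K\in S$, which proves the claim.

With $\mathcal H=\mathbb C$ we have $h(M_u)=\|\Phi u\|$, giving the first inequality in (4). The second is Cauchy–Schwarz on the nonzero eigenvalues of $M_S$, together with $\tau(M_S)=\|\Phi\|_F^2/N$. ∎

To bound ranks we will use the identity
$$\ker M_S=\{v:\ \Phi(v\otimes w)=0\text{ for every }w\text{ on the modes outside }S\}. \tag{10}$$
It holds because $v^*M_Sv$ is the average of $\|\Phi(v\otimes w)\|^2$ over an orthonormal basis of vectors $w$.

### A.3 Passing to real inputs

**Lemma A.2.** *Let $u$ be as in Thm. 3.3. Suppose every realization of a random real matrix $\Phi$ satisfies*
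$$\mathbb E_u\|\Phi u\|\le\rho\,\|\Phi\|_F/\sqrt N. \tag{11}$$
*Then (3) holds for some fixed real unit vectors $x\ne\pm y$. If $\Phi$ is an $(\varepsilon,\delta)$-sketch, then $\rho\ge1/70$.*

*Proof.* **Step 1: An input that shrinks.** Fix $\Phi\ne0$ and put $F=\|\Phi\|_F/\sqrt N$. Let $x$ be the longer of $\operatorname{Re}u$ and $\operatorname{Im}u$, normalized to unit length. Since $\Phi$ is real, $\|\Phi x\|\le\sqrt2\|\Phi u\|$. Thus
$$\mathbb E\|\Phi x\|^{1/2}\le(\sqrt2\rho F)^{1/2}.$$

**Step 2: An input that does not shrink.** Let $y$ be uniform on the real unit sphere and independent of $u$. In an eigenbasis of $\Phi^T\Phi$, the quantity $\|\Phi y\|^2/F^2$ is a convex combination of the variables $Ny_k^2$. By convexity of $t^{-1/4}$,
$$F^{1/2}\,\mathbb E\|\Phi y\|^{-1/2}\le\mathbb E(Ny_1^2)^{-1/4}\le\mathbb E|g_1|^{-1/2}=\frac{\Gamma(1/4)}{2^{1/4}\sqrt\pi}<2 .$$
Here $g=\|g\|y$ is a standard Gaussian vector. The second inequality uses the independence of $\|g\|$ and $y$, and $\mathbb E\|g\|^{-1/2}\ge N^{-1/4}$.

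**Step 3: Fixing the inputs.** Multiplying the two estimates gives
$$\mathbb E_{x,y}(\|\Phi x\|/\|\Phi y\|)^{1/2}\le2^{5/4}\sqrt\rho\le2.4\sqrt\rho .$$
The law of $(x,y)$ does not depend on $\Phi$, and $x\ne\pm y$ almost surely. Averaging over $\Phi$ therefore yields a fixed pair satisfying (3).

If (1) holds, then with probability at least $1/2$ both sketched lengths lie in $[1/2,3/2]$. Hence $1/(2\sqrt3)\le2.4\sqrt\rho$, which gives $\rho\ge1/70$. ∎

### A.4 The lower bound: Theorem 3.1

By Lemma A.2, it suffices to prove (11) for a fixed map of the form (2).

**Step 1: Restricting the modes.** Choose integers $2\le b_i\le B_i$ and independent Haar isometries $V_i:\mathbb C^{b_i}\to\mathbb C^{B_i}$. Let $\Phi'=\Phi\,(V_1\otimes\cdots\otimes V_K)$ and $M'=\Phi'^*\Phi'$. If $v_i$ is uniform on the unit sphere of $\mathbb C^{b_i}$, then $V_iv_i$ has the law of $u_i$. Also $\mathbb EV_iV_i^*=(b_i/B_i)I$, so
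$$\mathbb E_V\sqrt{\tau(M')}\le\sqrt{\mathbb E_V\tau(M')}=\|\Phi\|_F/\sqrt N .$$

**Step 2: Bounding the ranks.** By (10), $\ker M'_S$ contains $\bigcap_j\ker\bigotimes_{i\in S}(A_{ij}V_i)$. Hence
$$\frac{\operatorname{rank}M'_S}{\prod_{i\in S}b_i}\le\sum_{j=1}^r\prod_{i\in S}\min\Big(1,\frac{D_{ij}}{b_i}\Big).$$
Define
$$\gamma(b,d)=\frac{1-\sqrt{\min(1,d/b)}}{32b}\ \ge 0 .$$
Apply Thm. 3.3 to $\Phi'$ and average over the $V_i$. For a common shape, (11) holds with
$$\rho=\sqrt r\,\prod_i\big(1-\gamma(b_i,D_i)\big). \tag{12}$$
For arbitrary shapes, subadditivity of the square root shows that it holds with
$$\rho=\sum_j\prod_i\big(1-\gamma(b_i,D_{ij})\big). \tag{13}$$

**Step 3: Estimating $\gamma$.** Let $d\le B$, $2d\le b'\le4d$ and $b=\min(B,b')$. We claim that
$$\gamma(b,d)\ge\frac1{350}\Big(\frac1d-\frac1B\Big). \tag{14}$$
Since $1-\sqrt t\ge(1-t)/2$, we have $\gamma(b,d)\ge(1-d/b)/(64b)$. If $b=B$, then $d/B\ge1/4$ and this is at least $(1/d-1/B)/256$. If $b=b'$, then $t=d/b$ lies in $[1/4,1/2]$, and the bound equals $t(1-t)/(64d)\ge3/(1024d)$. Both cases give (14).

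**Step 4: Choosing the $b_i$.** For a common shape take $b_i=\min(B_i,2D_i)$. By (14), the quantity (12) is at most $\sqrt r\,e^{-\Lambda/350}$.

For arbitrary shapes take $b_i=\min(B_i,2^{k_i})$, where the $k_i$ are independent and $\operatorname{Prob}(k_i=k)=1/(k(k+1))$ for $k\ge1$. Given $d\le B_i$, the value $k=\lceil\log d\rceil+1$ satisfies $2d\le2^k\le4d$ and has probability at least $(3+\log d)^{-2}$. Thus
$$\mathbb E\,\gamma(b_i,d)\ge\frac{1/d-1/B_i}{350\,(3+\log d)^2}.$$
Averaging (13) over the $k_i$ gives (11) with $\rho=\sum_je^{-\widetilde\Lambda_j/350}$. ∎

### A.5 The construction: Theorem 3.2

**Step 1: One factor.** Let $Q$ consist of $d$ rows of a Haar matrix in $O(B)$. For a unit vector $v$,
$$\mathbb E\|Qv\|^2=\frac dB,\qquad\mathbb E\|Qv\|^4=\frac{d(d+2)}{B(B+2)}.$$
Let $X$ be a matrix with $B$ rows and $\|X\|_F=1$. By the singular value decomposition, $\|QX\|_F^2$ is a convex combination of variables $\|Qv\|^2$. So $(B/d)\|QX\|_F^2$ has mean 1, and its second moment is at most
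$$\frac{1+2/d}{1+2/B}\le e^{2(1/d-1/B)}.$$

**Step 2: One product.** Let $z_j=\Phi_jx$. Apply Step 1 to one mode at a time, conditioning on the preceding factors. This gives $\mathbb E\|z_j\|^2=1$ and $\mathbb E\|z_j\|^4\le e^{2\Lambda}$.

For every square matrix $A$ we have $\mathbb E\,QAQ^T=(\operatorname{Tr}A/B)I$. Applying this in each mode gives $\mathbb Ez_jz_j^T=I/D$. Hence $\mathbb E\langle z_j,z_k\rangle^2=1/D$ for $j\ne k$.

**Step 3: The sum.** Expand
$$\|\Phi x\|^2-1=\frac1r\sum_j\big(\|z_j\|^2-1\big)+\frac2r\sum_{j<k}s_js_k\langle z_j,z_k\rangle .$$
The summands are centered and pairwise uncorrelated. The second moment is therefore at most $(e^{2\Lambda}-1)/r+2/D$. Since $|t-1|\le|t^2-1|$ for $t\ge0$, Chebyshev's inequality gives (1). ∎

### A.6 The optimal memory: Theorem 4.1

Put $a=n/\ell$ and $z=\ell^2/n$, so that $\ell=az$ and $n=a^2z$.

**Step 1: The upper bound in (a).** Let $s=\lfloor\log z\rfloor$ and $K=\lfloor\ell/s\rfloor$. For large $z$ we have $K\ge s$, so $\ell$ splits into $K$ integers $\ell_i\in\{s,s+1\}$. Split $n-\ell$ into $K$ integers $e_i$ as evenly as possible. Take $D_i=2^{\ell_i}$ and $B_i=2^{\ell_i+e_i}$. Then
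$$\log B_i\le n/K+2\le a(s+1)+2,\qquad\Lambda\le K2^{-s}\le2a .$$
Thm. 3.2 gives a sketch with $\log r=O(a)$. Since $K\le az$, the logarithm of its memory is at most
$$\log r+\log K+(s+1)+a(s+1)+2\le(2+a)\log z+O(a).$$
As $z\to\infty$, this is $(1+o(1))(2+a)\log z$.

**Step 2: Selecting one term.** Consider any sketch allowed in the definition of $m(N,D)$, with memory $2^\mu$. Then $\mu\ge1$, $r\le2^\mu$ and $\log B_i\le\mu$. By Thm. 3.1, some term $j$ has $\widetilde\Lambda_j\le350\ln(70r)$. Writing $d_i=D_{ij}$, we obtain
$$\sum_i\frac{1/d_i-1/B_i}{(3+\log d_i)^2}=O(\mu),\qquad\sum_i\log d_i\le\ell,\qquad\sum_i\log B_i=n. \tag{15}$$

**Step 3: The lower bound in (a).** We may assume $\mu\le(2+a)\log z\le3a\log z$, since otherwise there is nothing to prove. Fix $\zeta>0$ with $(1-\zeta)(1+\eta)\ge1+\eta/2$. Put $a'=(1-\zeta)a$ and $d_0=z/\log^5z$. Divide the modes into three classes.

- *Modes with $B_i\le d_i^{a'}$.* These contribute at most $a'\ell=(1-\zeta)n$ to $\sum_i\log B_i$.

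- *Modes with $B_i>d_i^{a'}$ and $d_i\le d_0$.* Here $B_i/d_i\ge\min(2,2^{\eta/2})$, so $1/d_i-1/B_i\ge c_\eta/d_0$ for a constant $c_\eta>0$. By (15), there are $O(\mu d_0\log^2z)$ such modes. They contribute $O(\mu^2d_0\log^2z)=O(n/\log z)$ to $\sum_i\log B_i$.

- *Modes with $B_i>d_i^{a'}$ and $d_i>d_0$.* For large $z$, these must contribute at least $\zeta n/2$. Their number is therefore at least $\zeta n/(2\mu)\ge\zeta z/(6\log z)$.

Each mode in the third class stores $d_iB_i\ge d_0^{1+a'}$ entries. Hence
$$\mu\ge\log\frac{\zeta z}{6\log z}+(1+a')\log d_0\ge(1-\zeta-o(1))(2+a)\log z .$$
Since $\zeta$ can be arbitrarily small, (a) follows.

**Step 4: Part (b).** In (15), at most $\ell$ modes have $d_i\ge2$. Each mode with $d_i=1$ contributes at least $1/18$ to the first sum. Thus $K=O(\mu+\sqrt n)$, and $n\le K\mu$ forces $\mu=\Omega(\sqrt n)$.

For the upper bound take $K=\lceil\sqrt n\rceil$. Split both $n$ and $\ell$ as evenly as possible into $K$ non-increasing integers, and use them as $\log B_i$ and $\log D_i$. Then $D_i\le B_i\le2^{\sqrt n+1}$ and $\Lambda\le K$. Thm. 3.2 gives a sketch with memory $2^{O(\sqrt n)}$. ∎

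### A.7 Several passes: Theorem 4.2

Put $w=b^L$. We prove (11), for the factorization into $n$ binary modes, with
$$\rho=r\exp\big(-256^{-w}(n-\ell)\big).$$
Lemma A.2 then gives the theorem. Fix a realization of $\Phi$. Both sides of (11) are continuous in the matrices of the passes, so we may assume that each of them has full row rank.

**Step 1: Completing the passes.** Fix one term $T=T_j$. Extend each matrix in its passes to an invertible square matrix by adding rows, and leave discarded modes untouched in later passes. Up to a permutation of the output, $T=RU$. Here $U$ is a product of $L$ layers of invertible matrices, each layer acting on disjoint groups of at most $b$ modes. The map $R$ selects the first coordinate in each of the discarded modes, of which there are at least $n-\ell$.

**Step 2: Finding local kernels.** We use the usual light-cone argument for shallow circuits. For a discarded mode $i$, let $E_i$ project onto its second coordinate, and put $F_i=U^{-1}E_iU$. Then $TF_i=RE_iU=0$.

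The matrix $F_i$ is idempotent of rank $N/2$. It acts only on the set $\Gamma_i$ of input modes connected to $i$ backwards through the layers, and $|\Gamma_i|\le w$. Each input mode lies in at most $w$ of these sets, so each set meets at most $w^2$ of them, including itself. A greedy choice gives a family $\mathcal G_j$ of at least $(n-\ell)/w^2$ pairwise disjoint sets $\Gamma_i$.

**Step 3: Bounding the ranks.** Let $k_j(S)$ be the number of sets in $\mathcal G_j$ contained in $S$. Let $\Pi_{j,S}$ be the product of the corresponding matrices $I-F_i$. Then $T_j=T_j\Pi_{j,S}$. The matrix $\Pi_{j,S}$ acts only on the modes in $S$, where its rank is $2^{|S|-k_j(S)}$. By (10),
$$2^{-|S|}\operatorname{rank}M_S\le\sum_j2^{-k_j(S)}.$$

In Thm. 3.3, each binary mode belongs to $S$ with probability $1/64$. Since the sets in $\mathcal G_j$ are disjoint,
$$\mathbb E_S\,2^{-k_j(S)/2}=\prod_{\Gamma\in\mathcal G_j}\Big(1-(1-2^{-1/2})\,64^{-|\Gamma|}\Big)\le\exp\Big(-\frac{n-\ell}{4w^2\,64^{w}}\Big).$$
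Finally, $4w^2\le4^w$ for every integer $w\ge1$. Inserting these bounds in (4) and using subadditivity of the square root proves (11). ∎
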